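# Precision versus Representation: The Exact Error Floor of Strongly Convex Federated Learning on Heterogeneous Quantized Devices

Claude

*Autonomous unpublished manuscript*

## Abstract

A client in Federated Learning (FL) may be able to evaluate the model only in the weight formats that its hardware supports. We determine how accurately such a federation can be trained when the client losses are smooth and strongly convex. Fix any finite list of scalar formats for each client, let the number of weights grow, and allow any algorithm with subexponentially many gradient evaluations. For all but countably many condition numbers, the minimax squared parameter error per weight equals the value of a variational problem over two real random variables. A server-side modification of multi-bit quantization-aware training comes arbitrarily close to this value in a number of rounds independent of the dimension. We also find the exact error when each client's influence on the result is prescribed, which gives the full trade-off between accuracy and the representation of low-precision clients. For min–max grids and an optimum anywhere in their range, the optimal influence follows a water-filling rule. In some federations, proportional representation raises the error by an unbounded factor.

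## 1 Introduction

Federated Learning trains one model on data that stay on many devices [15]. These devices differ in the number formats they support. Gupta et al. [8] address this with Multi-bit Quantization-Aware Training (MQAT), in which each client quantizes the shared weights to a sampled bit-width before computing its gradient. Their convergence bound has an error floor of order $L^2D\max_b\Delta_b^2$, where $L$ is the smoothness constant, $D$ the number of weights and $\Delta_b$ the step size at $b$ bits.

That bound sees only the coarsest grid. It does not distinguish one 2-bit client from a whole federation of them, or resampled bit-widths from fixed ones. Yet fixing the bit-widths costs between 3.7 and 8.1 points of accuracy in [8, Table 3]. Gupta et al. close by raising two issues for fixed hardware: how to sample the clients, and how to weigh efficiency against representation. Relying on precise devices gives better gradients but neglects the data held by the others.

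We settle both issues for smooth strongly convex losses with quantized weights, measuring the worst-case parameter error in high dimension. Our contributions are:

- **The exact floor.** We give a formula for the best error that any algorithm with subexponentially many queries can reach, for arbitrary finite lists of scalar formats. The bounds match, including the constant, outside a countable set of condition numbers (Theorem 3.1).
- **The exact price of representation.** We define the influence of a client on an algorithm by an invariance property. The same theorem gives the floor under any closed convex constraint on the influences.
- **An optimal method.** The clients do what they do in quantization-aware training (QAT). The server reweights them, dampens each by its own amount, and applies one scalar map to every weight.
- **Three regimes.** If every format contains the deployment grid and the optimum lies on it, two condition numbers separate three regimes: no floor, a floor set by data heterogeneity, and a floor set by precision (Theorem 3.2).
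- **Design rules.** For an optimum anywhere in the weight range, we derive the optimal client weights for min–max grids. When the range is wide enough, staggering the zero points of equally precise devices lowers the floor by a factor approaching three (Section 5).

## 2 Preliminaries

### 2.1 Federated Objective

There are $n$ clients with data shares $p_i>0$ summing to one, and losses $F_i:\mathbb R^D\to\mathbb R$. The objective is $F=\sum_ip_iF_i$, with minimizer $w^*$ and minimum $F^*$. For curvature bounds $0<\mu<L$ we write
$$\kappa=\frac L\mu,\qquad \ell=\frac{L+\mu}2,\qquad \rho=\frac{\kappa-1}{\kappa+1}.$$
Let $\mathcal P$ be the set of probability vectors on the clients. For $\omega\in\mathcal P$ put
$$\chi(\omega)=\Big(\sum_i(\omega_i-p_i)^2/p_i\Big)^{1/2}.$$

### 2.2 Quantized Devices

A *format* is a nonempty closed set $G\subseteq\mathbb R$. It may be uniform or not, and $G=\mathbb R$ is full precision. We write $d_G(c)$ for the distance from $c$ to $G$, and $Q_G$ for coordinatewise rounding to a nearest point. Client $i$ supports a finite nonempty list $B_i$ of formats. Fixed hardware corresponds to $|B_i|=1$, while MQAT gives every client the same list. The clients, shares and lists do not depend on $D$.

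A *query* names a client $i$ and a point $q\in G^D$ with $G\in B_i$. It returns $F_i(q)$ and $\nabla F_i(q)$. An *algorithm* is any randomized procedure that makes adaptive queries and outputs a point $\hat w\in\mathbb R^D$. Its computation, memory and communication are unrestricted. The straight-through estimator uses the gradient at the rounded weights, so this model covers QAT and MQAT. It also covers local steps, stochastic rounding, error feedback and control variates.

### 2.3 Influence

Adding a linear function to $F_i$ moves that client's preferred model and leaves its curvature unchanged. An algorithm has **influence** $\omega\in\mathcal P$ if, for all $\mu$-strongly convex and $L$-smooth losses, the law of its output is unchanged by
$$F_i\mapsto F_i+\langle b_i,\cdot\rangle\qquad\text{whenever}\qquad\sum_i\omega_ib_i=0.$$
Thus $\omega_i/\omega_j$ is the rate at which the preferences of clients $i$ and $j$ offset each other.

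Any method that sees only sums $\sum_i\omega_i\nabla F_i(q_i)$ has influence $\omega$. Influence $p$ is *proportional representation*: linear changes that leave $F$ unchanged also leave the output unchanged. A general algorithm need not have an influence.

## 3 A Federated Learning Framework with the Optimal Error Floor

Let $\mathcal A\subset\mathbb R$ be a finite *deployment grid* with at least two points, and let $I$ be its convex hull.

**Damped MQAT.** A *design* consists of client weights $\omega\in\mathcal P$, distributions $\pi_i$ on $B_i$, numbers $\theta_i>0$ and a continuous function $\Gamma:I\to\mathbb R$. The design does not depend on $D$.

> **Algorithm 1: Damped MQAT**
>
> **Require:** a design, a step size $\eta$, and $z_0\in I^D$. For $t=0,\dots,T-1$:
>
> 1. Set $\hat\omega=\omega$ (full participation), or let $\hat\omega$ be the empirical distribution of a fixed number of clients drawn from $\omega$.
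> 2. For each $i$ with $\hat\omega_i>0$, draw $G\sim\pi_i$ and send $q_i=Q_G(z_t)$.
> 3. Client $i$ returns $\hat g_i$, which is $\nabla F_i(q_i)$ or an unbiased estimate of it.
> 4. Set $y=z_t-\eta\sum_i\hat\omega_i\big[\hat g_i/\ell+(1-\rho/\theta_i)(z_t-q_i)\big]$.
> 5. For each coordinate $j$, set $z_{t+1,j}=\arg\min_{c\in I}\big\{\tfrac12(c-y_j)^2+\eta\Gamma(c)\big\}$.

With full participation and exact gradients, Algorithm 1 has influence $\omega$.

**Convergence analysis.** An *instance* is a tuple of losses satisfying the following assumptions, with given $\zeta,\delta\ge0$.

**Assumption 1 (Curvature).** Each $F_i$ is $\mu$-strongly convex and $L$-smooth.

**Assumption 2 (Heterogeneity at the optimum).** $\sum_ip_i\|\nabla F_i(w^*)\|^2\le\ell^2\zeta^2D$.

**Assumption 3 (Quantizability).** $w^*\in I^D$ and $\operatorname{dist}(w^*,\mathcal A^D)^2\le\delta^2D$.

For $\delta=0$, a quantized model is exactly optimal. For $\delta\ge|I|$, Assumption 3 only bounds the range of the weights.

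A *pair* $(C,W)$ consists of two $I$-valued random variables with $\mathbb E[W\mid C]=C$. Put
$$v=\mathbb E(W-C)^2,\qquad e_i=\min_{G\in B_i}\mathbb E\,d_G(C)^2.$$
Let $\Omega\subseteq\mathcal P$ be nonempty, closed and convex. The pair is *admissible* if $\mathbb E\,d_{\mathcal A}(W)^2\le\delta^2$ and
$$\sqrt v\;\le\;\rho\sum_i\omega_i\sqrt{v+e_i}\;+\;\zeta\,\chi(\omega)\qquad\text{for all }\omega\in\Omega.\tag{1}$$
The **floor** is
$$\mathcal E_\Omega(\rho)=\sup\{v:\ (C,W)\text{ is admissible}\}.$$
We abbreviate $\mathcal E=\mathcal E_{\mathcal P}$ and $\mathcal E_\omega=\mathcal E_{\{\omega\}}$.

To read (1), think of $C$ as a coordinate of the current estimate and of $W$ as the same coordinate of $w^*$. Client $i$ can get no closer to $w^*$ than $\sqrt{v+e_i}$ per weight, and its gradient locates $w^*$ with relative error $\rho$. Reweighting the clients adds the bias $\zeta\chi(\omega)$. Inequality (1) says that the resulting error is at least the uncertainty already present.

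**Theorem 3.1 (Exact floor).** *Under Assumptions 1–3 the following hold.*

*(a) Let $R>\mathcal E_\Omega(\rho)$ and $\sigma\ge0$. There are a design with $\omega\in\Omega$, a step size $\eta$ and a number of rounds $T$, all independent of $D$, such that Algorithm 1 satisfies*
$$\mathbb E\|z_T-w^*\|^2\le RD$$
*on every instance. This holds for both kinds of participation and for gradient estimates of variance at most $\ell^2\sigma^2D$.*

*(b) Let $0\le R<\mathcal E_\Omega(\rho')$ for some $\rho'\in(0,\rho)$. There is $c_0>0$ such that, for all large $D$, every algorithm with at most $e^{c_0D}$ queries and an influence in $\Omega$ has an instance on which*
$$\Pr\big(\|\hat w-w^*\|^2\ge RD\big)\ge1-e^{-c_0D}.$$
*For $\Omega=\mathcal P$ this holds for every algorithm with at most $e^{c_0D}$ queries, whether or not it has an influence.*

The proof is in Appendix A. The floor is nondecreasing in $\rho$, so the two parts match for all but countably many $\kappa$. If $\delta\ge|I|$, they match for every $\kappa$ (Appendix B.2).

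Thus $\mathcal E$ is the minimax error, and $\omega\mapsto\mathcal E_\omega$ is the trade-off between accuracy and representation. For example, $\Omega=\{\omega:\omega_i\ge p_i/2\text{ for all }i\}$ gives the cost of guaranteeing every client half its proportional influence.

**When the floor disappears.** For $c$ between consecutive points $a<a'$ of $\mathcal A$, let $V(c)=(c-a)(a'-c)$. For an $I$-valued $C$ with $\mathbb EV(C)>0$, put $s_i(C)=\sqrt{1+e_i/\mathbb EV(C)}$. Define
$$S_1=\sup_C\sum_ip_is_i(C),\qquad S_2=\sup_C\min_is_i(C),\qquad\kappa_j=\frac{S_j+1}{S_j-1},$$
with $\kappa_j=\infty$ if $S_j=1$. Then $\kappa_1\le\kappa_2$.

**Theorem 3.2 (Three regimes).** *Suppose that every format of every client contains $\mathcal A$.*

*(i) Let $\kappa<\kappa_1$, and assume only Assumption 1. There are a design with $\omega=p$, a step size, and constants $K,c_0>0$ independent of $D$, such that with full participation and exact gradients*
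$$\mathbb EF(Q_G(z_t))-F^*\le K\Big(\min_{a\in\mathcal A^D}F(a)-F^*\Big)+KLDe^{-c_0t}$$
*for every format $G\supseteq\mathcal A$. If $w^*\in\mathcal A^D$, then $Q_{\mathcal A}(z_t)=w^*$ with probability at least $1-KDe^{-c_0t}$.*

*(ii) Let $\kappa_1<\kappa<\kappa_2$ and $\delta=0$. There is $v_0>0$, independent of $\zeta$, such that*
$$\min\{\zeta^2,v_0\}\le\mathcal E\le\frac{\zeta^2}{(1-\rho S_2)^2\min_ip_i},\qquad\text{while}\qquad\mathcal E_p\ge v_0.$$

*(iii) Let $\kappa>\kappa_2$. Then $\mathcal E>0$ even for $\zeta=\delta=0$.*

*The lower bounds in (ii) and (iii) also hold at some $\rho'<\rho$, so Theorem 3.1(b) applies to them.*

In regime (i), the additive floor is replaced by a multiplicative guarantee at all bit-widths. In regime (ii), the ratio $\mathcal E_p/\mathcal E$ grows without bound as $\zeta\to0$.

## 4 Related Work

**Quantization-aware training.** Error floors in the analysis of QAT go back to Li et al. [14], on whom Gupta et al. [8] build. Xu et al. [21] prove finite-grid floors for methods whose iterates stay on the grid, and show tightness by placing the minimizer at the centre of a cell. Eamaz [7] bounds the average excess loss of straight-through training of one layer by the squared spacing, with a sharp constant. These results concern particular methods on one device. Our lower bound allows any algorithm and a full-precision output. We know of no earlier work that determines the floor exactly for clients with different formats, or as a function of their influence.

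Both corrections in Algorithm 1 have precedents. The term $z-Q(z)$ is the oscillation dampening of Nagel et al. [16]. It is also the correction in CAGE [18], which is analysed there for Lipschitz quantizers. Proximal steps toward a grid appear in ProxQuant [2] and PARQ [9]. We show that these operations, with suitably chosen coefficients and regularizer, are minimax optimal.

**Heterogeneous federations.** Training with different client bit-widths is studied in [1, 22]. Chen et al. [4] weight clients by the precision of their transmitted updates, and Dubey and Huo [6] study heterogeneous bandwidth budgets. In those two works quantization affects the messages, whereas here it restricts where the loss can be evaluated. Kuruzov et al. [11] derive bias-cancelling client weights and a Bayesian lower bound of a statistical nature. The $\chi^2$ bound on the bias of reweighting appears in Wang et al. [20]. We measure heterogeneity at the optimum as in Khaled et al. [10].

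**Oracle complexity.** Hiding the solution in a direction almost orthogonal to all queries is a classical idea [17]. Lemma A.3 uses the interpolation conditions of Taylor et al. [19], which Drori and Taylor [5] also use for lower bounds. Lemma A.1 treats gradients through a sector condition, in the manner of Lessard et al. [12]. The exponential bounds of Basu et al. [3] arise from integrality constraints on the solution. Our problem is easy once the queries are unrestricted. Li et al. [13] study a complementary question, namely when gradients at quantized weights lead into a low-loss basin.

## 5 Case Studies

We evaluate the floor for three kinds of federation. The proofs are in Appendix B.

### 5.1 Mixed Bit-Widths

Let $I=[0,1]$, and let each format be $\mathbb R$ or a min–max grid $\{j/(2^b-1):0\le j\le2^b-1\}$. These step sizes scale across bit-widths as in [8]. Let $\Delta_i$ be the smallest step available to client $i$, with $\Delta_i=0$ for full precision. Write $\operatorname{sd}_p$ for the standard deviation under $p$.

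**Corollary 5.1 (Water-filling).** *Let $\delta\ge1$. Then $\mathcal E_\Omega$ is the largest $v\in[0,\frac14]$ that satisfies (1) with $e_i=\Delta_i^2/4$.*

*Suppose also that $\zeta>0$ and $0<\mathcal E<\frac14$, and put $\nu_i=\rho\sqrt{\mathcal E+\Delta_i^2/4}$. Then $\mathcal E_p=\mathcal E$ if and only if $\zeta\ge\operatorname{sd}_p(\nu)$. Otherwise $\mathcal E_\omega=\mathcal E$ for*
$$\omega_i\propto p_i(\lambda-\nu_i)_+,\qquad\text{where }\operatorname{sd}_p\big(\min\{\nu,\lambda\}\big)=\zeta.$$

In the second case $\lambda<\max_i\nu_i$, so this optimal rule gives the coarsest devices no weight.

For example, take equal shares at 2, 3, 4, 6 and 8 bits and full precision, with $\kappa=10$. Proportional representation gives $\sqrt{\mathcal E_p}\approx0.095$ for every $\zeta$. At $\zeta=0.005$ the optimum is $\sqrt{\mathcal E}\approx0.029$, and the rule drops the 2-, 3- and 4-bit clients.

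### 5.2 Mixed Zero Points

Differences in hardware can also help.

**Corollary 5.2 (Staggering).** *Let $n$ clients have equal shares, and give client $i$ the single format $\Delta(\mathbb Z+i/n)$. Put*
$$v_n=\frac{(\kappa-1)^2}{4\kappa}\cdot\frac{\Delta^2}{12}\Big(1+\frac2{n^2}\Big).$$
*If $\delta\ge|I|\ge\Delta+2\sqrt{v_n}$, then $\mathcal E=\mathcal E_p=v_n$ for every $\zeta$.*

Compared with one common grid, two zero points halve the floor, and many divide it by almost three. This requires neither a smaller step nor a departure from proportional representation.

### 5.3 Fixed versus Resampled Bit-Widths

Let $\mathcal A$ be uniform. Suppose that a share $\phi\in(0,1)$ of the data sits on devices whose only format divides each step of $\mathcal A$ into $k$ equal parts. The other devices have full precision. Then
$$\kappa_1=1+\frac{2}{\phi\big(\sqrt{2k/(2k-1)}-1\big)},\qquad\kappa_2=\infty.\tag{2}$$
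For large $k$ we have $\kappa_1\sim8k/\phi$, so halving the step of the weak devices is worth as much as halving their share. If one sixth of the data is at deployment precision, then $\kappa_1=13+12\sqrt2\approx30$.

If every client can also run at full precision, as in most of the resampled experiments of [8], then $\kappa_1=\infty$. In our model, the gap between fixed and resampled bit-widths therefore persists for every training method with subexponentially many queries.

## 6 Discussion

For smooth strongly convex losses, one scalar problem determines the best accuracy that a federation of quantized devices can reach. Its dual determines how to sample the clients and their bit-widths, and its dependence on $\Omega$ gives the cost of each representation policy.

The scope has several limits.

- The results are worst-case. A quadratic loss, for instance, can be identified from $D+1$ grid queries.
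- Exactness refers to the parameter error. The excess loss lies between $\mu/2$ and $L/2$ times that error.
- Assumption 2 is weaker than the uniform heterogeneity bound of [8], under which the floor could be smaller.
- The design depends on the problem parameters, and we have not optimized the number of rounds.
- We do not treat activation quantization or continuously learned scales, and we report no experiments on neural networks.

## Appendix A. Analysis of the Error Floor

### A.1 Notation and definitions

Put $g_i=\nabla F_i/\ell$. Throughout, $K$ denotes constants that may change from line to line and do not depend on $D$, $t$, $\eta$ or the instance. For a design, define
$$m=1-\frac\rho2\sum_i\omega_i\Big(\theta_i+\frac1{\theta_i}\Big),\qquad\Psi(c)=\frac\rho2\sum_i\frac{\omega_i}{\theta_i}\sum_{G\in B_i}\pi_i(G)\,d_G(c)^2.$$
We extend $\Gamma$ and $\Psi$ to vectors by summing over coordinates. A design is *valid* with constants $\alpha\in\mathbb R$ and $\tau>0$ if
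$$\Gamma(c)+\alpha c^2\text{ is convex on }I,\qquad\Gamma\ge\Psi\text{ on }I,\qquad\gamma:=m-\alpha-\tau/2>0.$$

We use three standard facts.

- **Co-coercivity.** Under Assumption 1, $\|g_i(x)-g_i(y)-(x-y)\|\le\rho\|x-y\|$.
- **Sion's minimax theorem.** Let $X$ be compact and convex, and $Y$ convex, in Euclidean spaces. If $f$ is continuous, convex in $x$ and concave in $y$, then $\min_X\sup_Yf=\sup_Y\min_Xf$.
- **Hoeffding's inequality.** If $Z_j$ are independent, centred, and lie in intervals of lengths $l_j$, then $\Pr(|\sum_jZ_j|>t)\le2\exp(-2t^2/\sum_jl_j^2)$.

### A.2 Auxiliary lemmata

**Lemma A.1 (Convergence of a valid design).** *Assume Assumption 1, a valid design, and gradient variance at most $\ell^2\sigma^2D$. For $w\in I^D$ put*
$$b=\sum_i\omega_ig_i(w),\qquad\Sigma=\mathbb E\Big\|\sum_i\hat\omega_ig_i(w)\Big\|^2+\sigma^2D,\qquad N=\Gamma(w)+\frac{\|b\|^2}{2\tau}+\eta\Sigma.$$
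*There are $\eta_0,K>0$, depending only on $\rho$, the design, $\alpha$ and $\tau$, such that for $\eta\le\eta_0$,*
$$\mathbb E\|z_t-w\|^2\le2(1-\eta\gamma)^t\|z_0-w\|^2+(1+K\eta)N/\gamma.$$

*Proof.* Condition on $z=z_t$. Put $r=\|z-w\|$, $d_i=\|z-q_i\|$ and $u_i=g_i(q_i)+(1-\rho/\theta_i)(z-q_i)$. By co-coercivity,
$$u_i-g_i(w)=(z-w)+\frac\rho{\theta_i}(q_i-z)+\rho n_i,\qquad\|n_i\|\le\|q_i-w\|.\tag{3}$$
Young's inequality gives
$$\langle n_i,z-w\rangle\ge-\frac{\theta_i}2r^2-\frac1{2\theta_i}\big(d_i^2+2\langle q_i-z,z-w\rangle+r^2\big).$$
When we pair (3) with $z-w$, the terms $\langle q_i-z,z-w\rangle$ cancel. This is the purpose of the dampening, and it leaves
$$\langle u_i-g_i(w),z-w\rangle\ge\Big(1-\frac\rho2\Big(\theta_i+\frac1{\theta_i}\Big)\Big)r^2-\frac\rho{2\theta_i}d_i^2.$$
Write $y=z-\eta U$ in step 4. Averaging and using $\|b\|r\le\tau r^2/2+\|b\|^2/(2\tau)$, we get
$$\mathbb E\langle U,z-w\rangle\ge(\alpha+\gamma)r^2-\Psi(z)-\frac{\|b\|^2}{2\tau}.\tag{4}$$

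Distance functions are 1-Lipschitz, so
$$\Psi(z)\le2\Psi(w)+Kr^2\le2N+Kr^2.\tag{5}$$
By (3), $\|u_i-g_i(w)\|\le2r+(1+1/\theta_i)d_i$. With Jensen's inequality and (5), this gives
$$\mathbb E\|U\|^2\le2\sum_i\omega_i\mathbb E\|u_i-g_i(w)\|^2+2\Sigma\le K(r^2+N)+2\Sigma.\tag{6}$$

For small $\eta$, the objective in step 5 is $(1-2\eta\alpha)$-strongly convex. Comparing its minimizer with $w$ and using $\Gamma\ge\Psi$ gives
$$X_{t+1}\le\|y-w\|^2+2\eta\Gamma(w),\qquad\text{where }X_t:=(1-2\eta\alpha)\|z_t-w\|^2+2\eta\Psi(z_t).$$
Expand $\|y-w\|^2$ and insert (4) and (6):
$$\mathbb EX_{t+1}\le X_t-2\eta\gamma r^2+2\eta N+K\eta^2(r^2+N).$$
By (5), $(1-K\eta)r^2\le X_t\le(1+K\eta)r^2+4\eta N$. Hence, for small $\eta$,
$$\mathbb EX_{t+1}\le(1-2\eta\gamma+K\eta^2)X_t+(2\eta+K\eta^2)N.$$
Iterating, and applying the bounds on $X$ at times $0$ and $t$, proves the lemma. ∎

**Lemma A.2 (Duality).** *If $R>\mathcal E_\Omega(\rho)$, there are a valid design with $\omega\in\Omega$ and a number $\beta\ge0$ such that*
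$$\Gamma(c)+\frac{\zeta^2\chi(\omega)^2}{2\tau}\le\gamma R+\beta\big(d_{\mathcal A}(c)^2-\delta^2\big)\qquad\text{for all }c\in I.$$

*Proof.* The condition $\mathbb E[W\mid C]=C$ says that $\mathbb E[(W-C)\varphi(C)]=0$ for all continuous $\varphi$. So the laws of pairs form a convex, weakly compact set. The moment vectors
$$y=\big(v,\ f,\ (e_G)_G\big),\qquad f=\mathbb E\,d_{\mathcal A}(W)^2,\quad e_G=\mathbb E\,d_G(C)^2,$$
therefore form a compact convex set $\mathcal M$.

Let $\xi=(\omega,x,\tau,\gamma,\beta)$ range over $\omega\in\Omega$, $\tau>0$, $\gamma>0$, $\beta\ge0$, and nonzero vectors $x_i\in[0,\infty)^{B_i}$. Write $|x_i|=\sum_Gx_{iG}$ and define
$$\mathcal L(y,\xi)=v-\frac\rho2\sum_i\Big[\frac{\omega_i^2}{|x_i|}v+\sum_{G\in B_i}x_{iG}(v+e_G)\Big]-\Big[\frac{\tau v}2+\frac{\zeta^2\chi(\omega)^2}{2\tau}\Big]-\gamma(v-R)+\beta(f-\delta^2).$$
This is affine in $y$. It is concave in $\xi$ because $(a,t)\mapsto a^2/t$ is convex for $t>0$.

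We claim that $\sup_\xi\mathcal L(y,\xi)>0$ for every $y\in\mathcal M$. If $v<R$, take $\gamma$ large. If $f>\delta^2$, take $\beta$ large. Otherwise $v>\mathcal E_\Omega(\rho)$ and $f\le\delta^2$, so (1) fails for some $\omega\in\Omega$. For this $\omega$, the first bracket has infimum $2\omega_i\sqrt{v(v+e_i)}$ over $x_i$, and the second has infimum $\zeta\chi(\omega)\sqrt v$ over $\tau$. Taking $\beta=0$ and $\gamma$ small proves the claim.

The supremum is lower semicontinuous in $y$, so its minimum over $\mathcal M$ is positive. By the minimax theorem, a single $\xi$ satisfies $\mathcal L(\cdot,\xi)>0$ on $\mathcal M$.

For $\omega_i>0$, set $\theta_i=\omega_i/|x_i|$ and $\pi_i=x_i/|x_i|$. Clients with $\omega_i=0$ are not used, and deleting their terms only increases $\mathcal L$. Put
$$\alpha=m-\frac\tau2-\gamma,\qquad k_0=\gamma R-\beta\delta^2-\frac{\zeta^2\chi(\omega)^2}{2\tau}.$$
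Then every pair satisfies
$$\alpha v+\beta f+k_0\ge\mathbb E\Psi(C).\tag{7}$$
Define
$$\Gamma(c)=k_0+\min\big\{\mathbb E[\alpha(W-c)^2+\beta d_{\mathcal A}(W)^2]:\ W\in I,\ \mathbb EW=c\big\}.$$
The function $\Gamma(c)+\alpha c^2$ is the convex envelope on $I$ of $k_0+\alpha c^2+\beta d_{\mathcal A}(c)^2$, so it is convex and continuous. Applying (7) with constant $C$ gives $\Gamma\ge\Psi$, so the design is valid. Choosing $W=c$ in the minimum gives the stated bound. ∎

**Lemma A.3 (Hiding a gradient).** *Let $u\in\mathbb R^D$ and $\vartheta\ge0$, and put*
$$Z=\big\{x:\ \|x\|^2+(1-\vartheta^2)\|u\|^2\ge2(1+\vartheta)|\langle x,u\rangle|\big\}.$$
*There is a $\mu$-strongly convex, $L$-smooth function $\Phi_{u,\vartheta}$ whose gradient at $u$ is $\ell(1-\rho\vartheta)u$, and whose value and gradient on $Z$ are those of $\frac\ell2\|x\|^2$.*

*Proof.* Consider the triples $(x_j,y_j,f_j)$ given by $(x,x,\frac12\|x\|^2)$ for $x\in Z$, together with $(u,(1-\vartheta)u,\frac{1-\vartheta}2\|u\|^2)$. Any two of them satisfy
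$$f_k-f_j-\langle y_j,x_k-x_j\rangle-\tfrac14\|y_j-y_k\|^2\ge0.\tag{8}$$
Indeed, for two points of $Z$ the left side is $\frac14\|x_j-x_k\|^2$. For $x\in Z$ and $u$, in the two orders, it is
$$\tfrac14\big[\|x\|^2+(1-\vartheta^2)\|u\|^2-2(1\pm\vartheta)\langle x,u\rangle\big]\ge0.$$

Following the conjugation argument of [19], let
$$H(y)=\sup_k\big\{\langle x_k,y\rangle-f_k+\tfrac14\|y-y_k\|^2\big\}.$$
By (8), the supremum at $y=y_j$ is attained by $k=j$. Hence $H(y_j)=\langle x_j,y_j\rangle-f_j$ and $x_j\in\partial H(y_j)$. The function $H$ is proper, closed and $\frac12$-strongly convex. Its conjugate $H^*$ is therefore finite, convex and 2-smooth, with $H^*(x_j)=f_j$ and $\nabla H^*(x_j)=y_j$. Take $\Phi_{u,\vartheta}=\frac\mu2\|\cdot\|^2+\frac{L-\mu}2H^*$. ∎

### A.3 Proof of Theorem 3.1(a)

Apply Lemma A.2 to some $R'$ strictly between $\mathcal E_\Omega(\rho)$ and $R$. Then apply Lemma A.1 with $w=w^*$. Since $\sum_ip_ig_i(w^*)=0$, Cauchy–Schwarz and Assumption 2 give
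$$\|b\|=\Big\|\sum_i(\omega_i-p_i)g_i(w^*)\Big\|\le\zeta\chi(\omega)\sqrt D.$$
They also give $\Sigma\le(\zeta^2/\min_ip_i+\sigma^2)D$. Sum the bound of Lemma A.2 over the coordinates of $w^*$. By Assumption 3, $N\le(\gamma R'+K\eta)D$. Therefore
$$\mathbb E\|z_T-w^*\|^2/D\le2(1-\eta\gamma)^T|I|^2+R'+K\eta.$$
Choose $\eta$ small and then $T$ large. ∎

### A.4 Proof of Theorem 3.1(b)

Take a pair that is admissible at $\rho'$ and has $v>R$. Put $s_i=\sqrt{1+e_i/v}$ and
$$\mathcal H=\Big\{h\in\mathbb R^n:\ \sum_ip_ih_i=0,\ \sum_ip_ih_i^2\le\zeta^2/v\Big\}.$$
By Cauchy–Schwarz, $\max_{h\in\mathcal H}\sum_i\omega_ih_i=\zeta\chi(\omega)/\sqrt v$. So (1) reads
$$\max_{h\in\mathcal H}\sum_i\omega_i(\rho's_i+h_i)\ge1\qquad\text{for all }\omega\in\Omega.\tag{9}$$

**Choosing the gradients at the optimum.** We find $h\in\mathcal H$ and $\vartheta_i\in[0,\rho's_i/\rho]$, and set $k_i=h_i-1+\rho\vartheta_i$.

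*Case 1: the algorithm has influence $\omega\in\Omega$.* Take a maximizer $h'$ in (9), and let $1/t\ge1$ be the maximum. Put $h=th'$ and $\vartheta_i=t\rho's_i/\rho$. Then $\sum_i\omega_ik_i=0$.

*Case 2: $\Omega=\mathcal P$ and the algorithm is arbitrary.* By (9) and the minimax theorem, some $h\in\mathcal H$ satisfies $h_i\ge1-\rho's_i$ for all $i$. Choose such an $h$ with $\sum_ip_ih_i^2$ least. Then $h_i\le1$ for all $i$. Otherwise we could lower $h_i$ and raise a negative coordinate, keeping the mean and reducing the norm. Put $\vartheta_i=(1-h_i)/\rho$. Then every $k_i$ is zero.

**The random instance.** Fix $a\in\mathcal A$ and $\epsilon\in(0,\frac14)$ with $\rho'/\rho\le1-2\epsilon$ and $(1-3\epsilon)v\ge R$. Draw $(c_j,w_j)$ independently for $j\le D$. With probability $\epsilon$ it equals $(a,a)$, and otherwise it is a copy of $(C,W)$. Put $u=w-c$. Given $c$, the coordinates of $u$ are independent, centred, and lie in intervals of length $|I|$.

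Let $\mathcal T$ be the event that
$$(1-2\epsilon)vD\le\|u\|^2\le vD,\qquad\operatorname{dist}(w,\mathcal A^D)^2\le\delta^2D,\qquad\operatorname{dist}(c,G^D)^2\ge(1-2\epsilon)e_iD$$
for all $i$ and $G\in B_i$. The conditions with $\delta=0$ or $e_i=0$ hold almost surely. Each of the others fails with exponentially small probability, by Hoeffding's inequality.

On $\mathcal T$ define
$$\tilde F_i(x)=\Phi_{u,\vartheta_i}(x-c),\qquad F_i(x)=\tilde F_i(x)+\ell k_i\langle u,x\rangle.$$
Then $\nabla F_i(w)=\ell h_iu$. Since $h\in\mathcal H$ and $\|u\|^2\le vD$, the losses $F_i$ form an instance with $w^*=w$. In both cases above, the output of the algorithm has the same law on $(F_i)$ as on $(\tilde F_i)$.

**Almost orthogonal queries reveal nothing.** Put $\iota=\epsilon/(1+\max_is_i)$. Call a point $x$ *blind* if
$$|\langle x-c,u\rangle|\le\iota\|x-c\|\sqrt{vD}.$$
On $\mathcal T$, every point $x$ that client $i$ can evaluate satisfies
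$$\vartheta_i^2\|u\|^2\le(1-2\epsilon)^2\big(\|u\|^2+e_iD\big)\le(1-2\epsilon)\big(\|u\|^2+\|x-c\|^2\big).$$
If $x$ is also blind, then
$$\|x-c\|^2+(1-\vartheta_i^2)\|u\|^2\ge4\epsilon\|u\|\,\|x-c\|\ge2\epsilon\sqrt{vD}\,\|x-c\|\ge2(1+\vartheta_i)|\langle x-c,u\rangle|.$$
By Lemma A.3, $\tilde F_i$ answers this query exactly as the *decoy* $\frac\ell2\|x-c\|^2$ does.

**Conclusion.** Run the algorithm with every client holding the decoy. Its queries and output depend only on $c$ and its random seed. Conditionally on these, each query and the output fails to be blind with probability at most $2\exp(-2\iota^2vD/|I|^2)$.

Take $c_0$ small and $D$ large. By a union bound, with probability at least $1-e^{-c_0D}$ the event $\mathcal T$ holds and all these points are blind. By induction on the queries, the run on $(\tilde F_i)$ with the same seed is then identical. Its output satisfies
$$\|\hat w-w\|^2\ge\|u\|^2+\|\hat w-c\|^2-2\iota\|\hat w-c\|\sqrt{vD}\ge\|u\|^2-\iota^2vD\ge RD.$$
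By averaging, some fixed $(c,w)\in\mathcal T$ achieves at least this probability over the seed. The corresponding $(F_i)$ is the required instance. ∎

## Appendix B. Additional Proofs

### B.1 Proof of Theorem 3.2

The function $V(c)+c^2$ is the piecewise linear interpolant of $c^2$ on $\mathcal A$, so it is convex. By Jensen's inequality, every pair with $W\in\mathcal A$ has $v\ge\mathbb EV(C)$. Equality holds when $W$ is the unbiased rounding of $C$ to its two neighbours in $\mathcal A$. Every format contains $\mathcal A$, so $d_G^2\le d_{\mathcal A}^2\le V$ and $1\le s_i(C)\le\sqrt2$.

**(i)** Let $\mathcal Y$ be the closure of the set of vectors $(\mathbb E\,d_G(C)^2/\mathbb EV(C))_G$. It is compact. It is convex because mixing two laws traces the segment between their vectors. For $x_i\in[0,\infty)^{B_i}$ with $1/\sqrt2\le|x_i|\le1$, put
$$J(x,y)=\frac12\sum_ip_i\Big[\frac1{|x_i|}+\sum_{G\in B_i}x_{iG}(1+y_G)\Big].$$
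This is convex in $x$ and affine in $y$. For $y\in\mathcal Y$,
$$\min_xJ(x,y)=\sum_ip_i\sqrt{1+\min_{G\in B_i}y_G}\le S_1.$$
By the minimax theorem, one $x$ satisfies $J(x,\cdot)\le S_1$ on $\mathcal Y$.

Set $\omega=p$, $\theta_i=1/|x_i|$, $\pi_i=x_i/|x_i|$ and $\tau=1-\rho S_1$. The condition $\kappa<\kappa_1$ means that $\tau>0$. For a constant $C=c\notin\mathcal A$, the bound $\rho J\le\rho S_1$ reads
$$1-m+\Psi(c)/V(c)\le1-\tau.$$
Also $\Psi=V=0$ on $\mathcal A$. Hence $\Psi\le\alpha V$ on $I$ for $\alpha=m-\tau$, and $\alpha\ge0$. So $\Gamma=\alpha V$ gives a valid design with $\gamma=\tau/2$.

Apply Lemma A.1 with $w=a\in\mathcal A^D$. Here $\Gamma(a)=0$, $b=\nabla F(a)/\ell$ and $\Sigma=\|b\|^2$. For small $\eta$,
$$\mathbb E\|z_t-a\|^2\le2(1-\eta\gamma)^t|I|^2D+\frac{2\|\nabla F(a)\|^2}{\ell^2\tau^2}.\tag{10}$$
For $G\supseteq\mathcal A$ we have $\|Q_G(z_t)-a\|\le2\|z_t-a\|$. Thus
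$$F(Q_G(z_t))-F^*\le\frac1{2\mu}\big(\|\nabla F(a)\|+2L\|z_t-a\|\big)^2.$$
Combining this with (10) and $\|\nabla F(a)\|^2\le2L(F(a)-F^*)$ proves the first claim.

If $w^*\in\mathcal A^D$, rounding returns $w^*$ whenever $\|z_t-w^*\|$ is less than half the smallest gap of $\mathcal A$. Markov's inequality and (10) give the second claim.

**(ii)** Take an admissible pair with $v>0$. Some client $i$ has $\sqrt{v+e_i}\le S_2\sqrt v$. This follows from $v\ge\mathbb EV(C)$ if $\mathbb EV(C)>0$, and from $e_i=0$ otherwise. Applying (1) with all weight on that client gives $(1-\rho S_2)\sqrt v\le\zeta/\sqrt{p_i}$, which is the upper bound.

Since $\rho S_1>1$, there are $\rho'<\rho$ and $C$ with $\rho'\sum_ip_is_i(C)\ge1$. Let $W$ be the unbiased rounding of $C$, and put $v_0=\mathbb EV(C)$. This pair shows that $\mathcal E_p(\rho')\ge v_0$.

Now let $\zeta>0$. Mixing the pair with $(a,a)$, for $a\in\mathcal A$, scales $v$ and all $e_i$ by the same factor. We can thus arrange $v=\min\{\zeta^2,v_0\}$ without changing the $s_i$. For every $\omega\in\mathcal P$,
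$$\rho'\sum_i\omega_is_i\ge1-\chi(\omega)\operatorname{sd}_p(s)\ge1-\zeta\chi(\omega)/\sqrt v,$$
because $\operatorname{sd}_p(s)\le1\le\zeta/\sqrt v$. So the mixed pair is admissible at $\rho'$.

**(iii)** There are $\rho'<\rho$ and $C$ with $\rho's_i(C)\ge1$ for all $i$. With $W$ its unbiased rounding, (1) holds for every $\omega$ at $\zeta=0$. ∎

### B.2 Proofs for Section 5

**No exceptional condition numbers when $\delta\ge|I|$.** For $v>0$, write (1) as
$$M_\omega(v):=\rho\sum_i\omega_i\sqrt{1+e_i/v}+\zeta\chi(\omega)/\sqrt v\ \ge\ 1.$$
For fixed $e_i$, the function $M_\omega$ is either strictly decreasing or constantly equal to $\rho<1$. Given an admissible pair with $v>0$, replace $W$ by $C+t(W-C)$ with $0<t<1$. This keeps the $e_i$ and replaces $v$ by $t^2v$, so all the inequalities become strict. As $\Omega$ is compact, the new pair is admissible at some $\rho'<\rho$. Letting $t\to1$ shows that $\mathcal E_\Omega$ is left-continuous in $\rho$.

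**Corollary 5.1.** Every pair has $v\le\frac14$ and $e_i\le\Delta_i^2/4$. Since $2^b-1$ is odd, $\frac12$ is the midpoint of a cell of every min–max grid. So the pair $C=\frac12$, $W=\frac12\pm\sqrt v$ attains all the bounds on $e_i$ at once, for any $v\le\frac14$. This proves the first claim.

If $0<\mathcal E<\frac14$, continuity and maximality give
$$\sqrt{\mathcal E}=\min_{\omega\in\mathcal P}\Big[\sum_i\omega_i\nu_i+\zeta\chi(\omega)\Big].$$
For a minimizer $\omega$ we have $M_\omega(\mathcal E)=1$, so $M_\omega$ is strictly decreasing and $\mathcal E_\omega=\mathcal E$. For any other $\omega$ we have $M_\omega(\mathcal E)>1$, so $\mathcal E_\omega>\mathcal E$.

If $\zeta\ge\operatorname{sd}_p(\nu)$, Cauchy–Schwarz shows that $p$ is a minimizer. Otherwise, by continuity, some $\lambda\in(\min_i\nu_i,\max_i\nu_i)$ gives $\tilde\nu=\min\{\nu,\lambda\}$ the standard deviation $\zeta$. For every $\omega$,
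$$\sum_i\omega_i\nu_i+\zeta\chi(\omega)\ge\sum_i\omega_i\tilde\nu_i+\operatorname{sd}_p(\tilde\nu)\,\chi(\omega)\ge\sum_ip_i\tilde\nu_i.$$
Both steps are equalities for $\omega_i\propto p_i(\lambda-\tilde\nu_i)=p_i(\lambda-\nu_i)_+$. The first step is strict for $\omega=p$. ∎

**Corollary 5.2.** The $n$ rounding errors of a point $c$ form an arithmetic progression with spacing $\Delta/n$. Their mean has absolute value at most $\Delta/(2n)$. So their mean square is at most
$$\bar e=\frac{\Delta^2(n^2-1)}{12n^2}+\frac{\Delta^2}{4n^2}=\frac{\Delta^2}{12}\Big(1+\frac2{n^2}\Big),$$
with equality on a translate of $(\Delta/n)\mathbb Z$. By concavity of the square root, (1) with $\omega=p$ implies $\sqrt v\le\rho\sqrt{v+\bar e}$. Hence
$$\mathcal E\le\mathcal E_p\le\frac{\rho^2\bar e}{1-\rho^2}=v_n.$$

Conversely, let $C$ be uniform on $n$ consecutive points of equality, all at distance at least $\sqrt{v_n}$ from the ends of $I$. Let $W=C\pm\sqrt{v_n}$ with an independent fair sign. Then $e_i=\bar e$ for all $i$, so (1) holds for every $\omega$. ∎

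**Equation (2).** Scale a step of $\mathcal A$ to $[0,1]$. For $c\le1/(2k)$,
$$\frac{d_G(c)^2}{V(c)}=\frac c{1-c}\le\frac1{2k-1},$$
with equality at $c=1/(2k)$. The same bound holds near $1$ by symmetry. It holds in between because there $d_G\le1/(2k)$ and $V\ge V(1/(2k))$. Full-precision clients have $s_i=1$. Hence $S_1=1-\phi+\phi\sqrt{2k/(2k-1)}$ and $S_2=1$, which gives (2). ∎
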